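\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hL}{\widehat L_q}
\newcommand{\bU}{\overline U_q}
\title{A Short Proof of the Oracle Inequality for\\
Generalized Regression with Repeated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the weighted oracle inequality of \citet{li2026} for
generalized regression with repeated measurements. The proof bounds one
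exponential moment of the uncentered excess loss, at one value of the exponent,
and then applies Jensen's inequality. Dependence within units is handled by
completing a square. No tail bound or empirical process theorem is needed. We
recover the full result, for arbitrary weights and cluster sizes and for
subexponential noise, with explicit constants. A small change in the argument
also admits unbounded unit effects, such as Gaussian random intercepts.
\end{abstract}

\section{Introduction}

Clinical follow-up studies, panel surveys, and functional data all supply
several dependent responses from each of many independent units. The error in
estimating a mean function from such data has two parts. One decreases with the
total number of measurements, and the other only with the number of units.
\citet{caiyuan2011} determined the resulting minimax rates for discretely
sampled curves.

For neural network estimators, rates are usually deduced from an oracle
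inequality, as in the work of \citet{schmidthieber2020} on independent
observations. \citet{yanyaozhou2023} treated repeated measurements under
squared loss using localized Rademacher complexities. \citet{li2026} allowed
binary, count, and continuous responses, unequal cluster sizes, and general
unit weights. The main theorem of that paper, its Theorem~4.1, is an oracle
inequality in which the between-unit term is free of the entropy of the class.
Its proof, the only one we know, centers the loss difference between two
candidates and bounds its conditional moments of every order. It then derives a
two-sided Bernstein tail bound, linearizes the threshold, takes a union bound
over a net, and integrates the tail. A last step moves the center from the
comparator to the target and absorbs the error this creates.

A second line of work obtains risk bounds directly from an exponential moment
of the negative excess loss. The method goes back at least to
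\citet{barroncover1991} and \citet{zhang2006}, and it underlies the central
condition of \citet{vanerven2015} and \citet{grunwaldmehta2020}. The versions
closest to ours are condition $(C_5)$ of \citet{balazs2016}, which is also
combined with a covering argument, and the $(\eta,c)$-central condition of
\citet{wu2022}. Those two results concern independent, identically distributed
data. Applied to whole units, they divide the entropy by the number of units
rather than the number of measurements. Conditioning on the unit effects makes
the measurements independent, but the target then no longer minimizes the risk,
and the moment condition can fail.

We show that this failure is repaired by a single random term, the squared norm
of the averaged unit effect, which is the same for every candidate function.
The oracle inequality then follows from one short lemma. From \citet{li2026} we
keep the conditioning on unit effects, the uniform net, and the treatment of
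the averaged effect in $L_2$. The exponential moment method belongs to the
authors above. Our contribution is to combine the two so that the centered
process, its moment and tail bounds, and the absorption step all disappear. The
lower bound and the inference theorems of \citet{li2026} are separate results
and are not considered here.

Sections~\ref{sec:model} and~\ref{sec:estimator} describe the model and the
estimator, and Section~\ref{sec:bounds} states the results.
Appendix~\ref{app:main} contains the whole proof of the oracle inequality.
Appendix~\ref{app:extra} proves an extension and derives the network rates.

\paragraph{Notation.}
The norm and inner product of $L_2(P_X)$ are $\norm{\cdot}$ and
$\ip{\cdot}{\cdot}$, and $\norm{\cdot}_\infty$ is the uniform norm. The
relations $\lesssim$ and $\asymp$ hide constants that do not depend on the
sample sizes. All functions are measurable.

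\section{Model and assumptions}\label{sec:model}

\subsection{Observations and marginal mean}
We work in the setting of \citet{li2026}. Unit $i\in\{1,\ldots,n\}$ has an
unobserved, jointly measurable random mean function $M_i$ on $[0,1]^d$, and the
$M_i$ are independent and identically distributed. The unit contributes a fixed
number $m_i\geq1$ of pairs $(X_{ij},Y_{ij})$. Conditionally on
$\cM=\sigma(M_1,\ldots,M_n)$, all pairs are independent, the law of
$(X_{ij},Y_{ij})$ depends on $M_i$ alone, and
\begin{equation}\label{eq:model}
 X_{ij}\mid\cM\sim P_X,\qquad \E(Y_{ij}\mid X_{ij},M_i)=M_i(X_{ij}).
\end{equation}
The design distribution $P_X$ is fixed but arbitrary. The marginal mean, the
unit effects, and the noise are
\[
 \mu_0(x)=\E M_i(x),\qquad U_i=M_i-\mu_0,\qquad \xi_{ij}=Y_{ij}-M_i(X_{ij}),
\]
and we put $\tau^2=\E\norm{U_i}^2$. A known function $b$ determines the target
$f_0$ and the loss through
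\[
 \mu_0=b'(f_0),\qquad \ell(y,t)=b(t)-yt .
\]
Logistic, Poisson, and least-squares regression are the standard examples.

\subsection{Regularity conditions}
\begin{assumption}\label{ass:model}
For some finite constants $F>0$, $C_U,\sigma,K_\xi\geq0$, and
$0<\kappa_-\leq\kappa_+$, the following hold. The function $b$ is of class
$C^2$ near $[-F,F]$, with $\kappa_-\leq b''\leq\kappa_+$ on that interval, and
$\norm{f_0}_\infty\leq F$. Almost surely, $\norm{U_i}_\infty\leq C_U$ and
\begin{equation}\label{eq:noise}
 \E(|\xi_{ij}|^k\mid X_{ij},M_i)\leq\frac{k!}{2}\sigma^2K_\xi^{\,k-2},
 \qquad k=2,3,\ldots.
\end{equation}
\end{assumption}
This is Assumption~2.1 of \citet{li2026}. We collect its constants in
\[
 \Lambda=2(2F\kappa_++C_U+\sigma+K_\xi).
\]

\section{Weighted estimator}\label{sec:estimator}

\subsection{Empirical risk minimization}
Fix unit weights $q_i\geq0$ that sum to one. The observation weights
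$w_{ij}=q_i/m_i$ then also sum to one. Let $\cF$ be a nonempty deterministic
class of functions from $[0,1]^d$ to $[-F,F]$. We consider any measurable
$\widehat f\in\cF$ such that
\begin{equation}\label{eq:erm}
 \hL(\widehat f)\leq\inf_{f\in\cF}\hL(f)+\Delta,\qquad
 \hL(f)=\sum_{i,j}w_{ij}\,\ell\{Y_{ij},f(X_{ij})\},
\end{equation}
where the optimization error $\Delta\geq0$ is an integrable random variable.
The fitted mean is $\widehat\mu=b'(\widehat f)$.

\subsection{Entropy and weights}
Let $H(\varepsilon)$ be the logarithm of the least number of members of $\cF$
that form an $\varepsilon$-net of $\cF$ in the uniform norm. The weights are
summarized by
\[
 A_q=\sum_iq_i^2,\qquad V_q=\sum_i\frac{q_i^2}{m_i},\qquad
 w_q=\max_i\frac{q_i}{m_i}.
\]

\section{Risk bounds}\label{sec:bounds}

\subsection{Oracle inequality}
\begin{theorem}[Weighted oracle inequality]\label{thm:oracle}
Under \eqref{eq:model}, \eqref{eq:erm}, and Assumption~\ref{ass:model}, for
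every $\varepsilon>0$ with $H(\varepsilon)<\infty$,
\begin{equation}\label{eq:oracle}
 \frac{\kappa_-}{8}\,\E\norm{\widehat f-f_0}^2
 \leq\frac{\kappa_+}{2}\inf_{f\in\cF}\norm{f-f_0}^2
 +\frac{2}{\kappa_-}\tau^2A_q
 +\frac{16\Lambda^2}{\kappa_-}w_qH(\varepsilon)
 +\Lambda\varepsilon+\E\Delta .
\end{equation}
In particular, both $\E\norm{\widehat f-f_0}^2$ and
$\E\norm{\widehat\mu-\mu_0}^2$ are at most
\begin{equation}\label{eq:li}
 C\Big[\inf_{f\in\cF}\norm{f-f_0}^2+\tau^2A_q
 +(V_q+w_q)\{H(\varepsilon)+1\}+\varepsilon+\E\Delta\Big],
\end{equation}
where $C$ depends only on $F,C_U,\sigma,K_\xi,\kappa_-$, and $\kappa_+$.
\end{theorem}

The bound \eqref{eq:li} is Theorem~4.1 of \citet{li2026}. Two observations make
the proof short. First, if losses are measured relative to $f_0$, the
comparator in $\cF$ enters only through its expected loss. It is then enough to
show that no candidate has a misleadingly \emph{small} empirical loss, which is
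a one-sided statement. Second, for small exponents the curvature of the loss
dominates the whole nonlinear part of the exponential series. The resulting
bound on the logarithmic moment of one measurement is \emph{linear} in its
weight, so multiplying over measurements simply averages the unit effects.

\subsection{Unbounded unit effects}
The Gaussian random intercept in the simulations of \citet{li2026} violates the
bound $\norm{U_i}_\infty\leq C_U$. Our argument covers it when the exponent is
allowed to depend on $\cM$.

\begin{proposition}[Subexponential unit effects]\label{prop:unbounded}
Theorem~\ref{thm:oracle} holds with the same constants if the condition
$\norm{U_i}_\infty\leq C_U$ is replaced by $\norm{U_i}_\infty\leq S_i$, where
$S_i$ is a function of $M_i$ and $C_U>0$ satisfies $\E\exp(S_i/C_U)\leq e$.
\end{proposition}

\subsection{ReLU rates}
We record the application that motivates the theorem. Let
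$\cF(L,\mathbf p,s,B,F)$ consist of the ReLU networks with $L$ hidden layers,
widths $\mathbf p=(d,p_1,\ldots,p_L,1)$, and at most $s$ nonzero weights and
biases, all in $[-B,B]$, with the output clipped to $[-F,F]$. Write $p_{\max}$
for the largest entry of $\mathbf p$.

Call a function $(\beta,R)$-smooth if its partial derivatives of order at most
$k=\lceil\beta\rceil-1$ are bounded by $R$, and those of order $k$ are H\"older
with exponent $\beta-k$ and constant $R$. Suppose that
$f_0=g_r\circ\cdots\circ g_0$, where the $g_u$ are maps between fixed compact
rectangles and each coordinate of $g_u$ is a $(\beta_u,R)$-smooth function of
$t_u$ of its arguments. Put
\[
 \beta_u^*=\beta_u\prod_{v>u}\min(\beta_v,1),\qquad
 \phi_N=\max_{0\leq u\leq r}N^{-2\beta_u^*/(2\beta_u^*+t_u)} .
\]

\begin{corollary}[Network rates; \citealp{li2026}]\label{cor:rates}
In the setting of Theorem~\ref{thm:oracle} or
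Proposition~\ref{prop:unbounded}, let $m_i=m$, $q_i=1/n$, $N=nm\geq2$, and
$\E\Delta\lesssim\phi_N$. Take $\cF=\cF(L,\mathbf p,s,B,F)$ where, for a
sufficiently large constant $C_0\geq1$,
\begin{gather*}
 C_0\log N\leq L\lesssim\log N,\qquad
 C_0N\phi_N\log N\leq s\lesssim N\phi_N\log N,\\
 \min_{1\leq v\leq L}p_v\geq C_0N\phi_N,\qquad B\geq C_0,\qquad
 \log(Bp_{\max})\lesssim\log N .
\end{gather*}
Then $\E\norm{\widehat\mu-\mu_0}^2\lesssim\tau^2/n+\phi_N(\log N)^3$. For a
$(\beta,R)$-smooth target, this holds with
$\phi_N=(nm)^{-2\beta/(2\beta+d)}$.
\end{corollary}

\appendix
\section*{Appendix}
\section{Exponential moment and oracle inequality}\label{app:main}

\subsection{Curvature and slope of the loss}
Fix a deterministic $f$ with $\norm{f}_\infty\leq F$. Write $h=f-f_0$ and
$Z_{ij}=\ell\{Y_{ij},f(X_{ij})\}-\ell\{Y_{ij},f_0(X_{ij})\}$. Since
$M_i=b'(f_0)+U_i$, the model \eqref{eq:model} and Taylor's theorem give
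\begin{equation}\label{eq:curvature}
 \E(Z_{ij}\mid M_i)+\ip{U_i}{h}
 =\int\{b(f)-b(f_0)-b'(f_0)h\}\,dP_X
 \in\Big[\frac{\kappa_-}{2}\norm{h}^2,\ \frac{\kappa_+}{2}\norm{h}^2\Big].
\end{equation}
On $[-F,F]$, the derivative of $t\mapsto\ell(Y_{ij},t)$ is
$b'(t)-b'\{f_0(X_{ij})\}-U_i(X_{ij})-\xi_{ij}$. The loss is therefore Lipschitz
there with constant $G_{ij}=2F\kappa_++C_U+|\xi_{ij}|$. By \eqref{eq:noise},
the conditional mean of $|\xi_{ij}|$ is at most $\sigma$, and its $k$th
conditional moment is at most $k!(\Lambda/2)^k$ for every $k\geq0$. Hence
\begin{equation}\label{eq:slope}
 \E G_{ij}\leq\frac{\Lambda}{2},\qquad
 \E(e^{G_{ij}/\Lambda}\mid X_{ij},M_i)\leq e^{1/2}\sum_{k\geq0}2^{-k}\leq4 .
\end{equation}

\subsection{The exponential moment}
Put $\bU=\sum_iq_iU_i$, and define
\[
 W(f)=\frac{\kappa_-}{8}\norm{f-f_0}^2-\{\hL(f)-\hL(f_0)\}
      -\frac{2}{\kappa_-}\norm{\bU}^2,\qquad
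 \lambda=\frac{\kappa_-}{16\Lambda^2w_q}.
\]

\begin{lemma}\label{lem:exp}
For each deterministic $f$ with $\norm{f}_\infty\leq F$, we have
$\E(e^{\lambda W(f)}\mid\cM)\leq1$.
\end{lemma}

\begin{proof}
Fix $(i,j)$, and set $t=\lambda w_{ij}$ and $u=t\Lambda|h(X_{ij})|$. Then
$t\leq\kappa_-/(16\Lambda^2)$, so $u\leq F\kappa_-/(8\Lambda)\leq1$. Also
$|tZ_{ij}|\leq uG_{ij}/\Lambda$. As $u^k\leq u^2$ for $k\geq2$, the exponential
series gives
\begin{equation}\label{eq:series}
 e^{-tZ_{ij}}\leq1-tZ_{ij}+u^2e^{G_{ij}/\Lambda}.
\end{equation}
Since $u$ is a function of $X_{ij}$, \eqref{eq:slope} bounds the mean of the
last term given $M_i$ by $4t^2\Lambda^2\norm{h}^2\leq t\kappa_-\norm{h}^2/4$.
With \eqref{eq:curvature} and $1+x\leq e^x$, we obtain
\[
 \E(e^{-\lambda w_{ij}Z_{ij}}\mid\cM)
 \leq\exp\Big[\lambda w_{ij}\Big\{\ip{U_i}{h}
       -\frac{\kappa_-}{4}\norm{h}^2\Big\}\Big].
\]
Multiply over $(i,j)$, using conditional independence, $\sum w_{ij}=1$, and
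$\sum w_{ij}U_i=\bU$. Because $\sum w_{ij}Z_{ij}=\hL(f)-\hL(f_0)$, the result
is
\[
 \frac1\lambda\log\E(e^{\lambda W(f)}\mid\cM)
 \leq\ip{\bU}{h}-\frac{\kappa_-}{8}\norm{h}^2-\frac{2}{\kappa_-}\norm{\bU}^2
 =-\frac{\kappa_-}{8}\Big\|h-\frac{4}{\kappa_-}\bU\Big\|^2\leq0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
Let $f_1,\ldots,f_K\in\cF$ be an $\varepsilon$-net with
$\log K=H(\varepsilon)$. The usual application of Jensen's inequality to a
maximum \citep[Section~2.5]{boucheron2013} and Lemma~\ref{lem:exp} give
\begin{equation}\label{eq:max}
 \E\max_kW(f_k)\leq\frac1\lambda\log\sum_k\E e^{\lambda W(f_k)}
 \leq\frac{H(\varepsilon)}{\lambda}.
\end{equation}
In the uniform norm on $\cF$, the map $f\mapsto\norm{f-f_0}^2$ is
$4F$-Lipschitz. Thus $W$ is Lipschitz with constant
$D=F\kappa_-/2+\sum w_{ij}G_{ij}$, and $\E D\leq\Lambda$ by \eqref{eq:slope}.
In particular, $W(\widehat f)\leq\max_kW(f_k)+D\varepsilon$. Writing out
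$W(\widehat f)$ and using \eqref{eq:erm}, we get for each fixed $g\in\cF$
\[
 \frac{\kappa_-}{8}\norm{\widehat f-f_0}^2
 \leq\{\hL(g)-\hL(f_0)\}+\frac{2}{\kappa_-}\norm{\bU}^2
 +\max_kW(f_k)+D\varepsilon+\Delta .
\]
Now take expectations. The $U_i$ are centered, so by \eqref{eq:curvature} the
first term has mean at most $\kappa_+\norm{g-f_0}^2/2$. They are also
independent, so $\E\norm{\bU}^2=\tau^2A_q$. Using \eqref{eq:max} and taking the
infimum over $g$ proves \eqref{eq:oracle}. Finally,
$|\widehat\mu-\mu_0|\leq\kappa_+|\widehat f-f_0|$ pointwise, which gives
\eqref{eq:li} on both scales. \qed

\section{Unbounded effects and network rates}\label{app:extra}
Nothing in this appendix is needed for Theorem~\ref{thm:oracle}.

\subsection{Proof of Proposition~\ref{prop:unbounded}}
Replace $C_U$ by $S_i$ in $G_{ij}$, and leave $\Lambda$ unchanged. Jensen's
inequality gives $\E S_i\leq C_U$ and $\E e^{S_i/\Lambda}\leq e^{C_U/\Lambda}$.
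So the first bound in \eqref{eq:slope} still holds, and the second holds with
$4$ replaced by
\[
 \Gamma_i=2\exp\{(2F\kappa_++S_i)/\Lambda\},\qquad
 \text{where }\Gamma_i\geq2\text{ and }\E\Gamma_i\leq4 .
\]
Use the $\cM$-measurable exponent
$\lambda=\kappa_-/(4\Lambda^2w_q\sum_iq_i\Gamma_i)$, and repeat the proof of
Lemma~\ref{lem:exp} conditionally on $\cM$. Now
$u\leq F\kappa_-/(4\Lambda)\leq1$, and the conditional means of the last terms
in \eqref{eq:series} add up to at most
\[
 \lambda^2\Lambda^2\norm{h}^2\sum_{i,j}w_{ij}^2\Gamma_i
 \leq\lambda^2\Lambda^2\norm{h}^2w_q\sum_iq_i\Gamma_i
 =\frac{\lambda\kappa_-}{4}\norm{h}^2 .
\]
Only this total enters the product over $(i,j)$, so the lemma remains true. The
conditional version of \eqref{eq:max} gives
$\E\max_kW(f_k)\leq H(\varepsilon)\E\lambda^{-1}
\leq16\Lambda^2w_qH(\varepsilon)/\kappa_-$. The remaining steps are unchanged.
\qed

\subsection{Proof of Corollary~\ref{cor:rates}}
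The two estimates below follow \citet{schmidthieber2020} and \citet{li2026},
and are included for completeness.

\emph{Entropy.} Let $T=B(p_{\max}+1)$. In the maximum norm, each layer is
$T$-Lipschitz and the output of layer $v$ is at most $T^v$. Round the
parameters toward zero to multiples of $\delta$, one layer at a time. The
network stays in $\cF$ and moves by at most $(L+1)T^{L+1}\delta$. Choose
$\delta$ to make this equal to $1/N$. There are at most $(L+1)T^2$ parameter
positions, and hence at most $\{(L+1)T^2(1+2B/\delta)\}^s$ rounded networks.
Therefore $H(1/N)\lesssim sL\log N\lesssim N\phi_N(\log N)^3$.

\emph{Approximation.} Theorem~5 of \citet{schmidthieber2020} provides a
constant $C=C(\beta,t,R)$ with the following property. For all integers
$k\geq1$ and $J\geq C$, each $(\beta,R)$-smooth function on $[0,1]^t$ is within
uniform distance $C(J2^{-k}+J^{-\beta/t})$ of a ReLU network with depth at most
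$Ck$, width at most $CJ$, and at most $CJk$ nonzero parameters, all in
$[-1,1]$.

After an affine rescaling, apply this to every coordinate of every $g_u$. Take
$J\asymp N\phi_N$ and $k\asymp\log N$, with $k$ so large that
$J2^{-k}\leq J^{-\beta_u/t_u}$ for all $u$. Clip each approximation to the next
rectangle, clip the last to $[-F,F]$, and compose. Clipping and identity maps
each need two ReLU units per coordinate and layer, so depths can be matched and
the result lies in $\cF$ when $C_0$ is large. The uniform error $e_u$ after
stage $u$ satisfies
$e_u\lesssim e_{u-1}^{\min(\beta_u,1)}+J^{-\beta_u/t_u}$, with $e_{-1}=0$.
Since $N\phi_N\geq N^{t_u/(2\beta_u^*+t_u)}$ for every $u$,
\[
 \inf_{f\in\cF}\norm{f-f_0}_\infty
 \lesssim\sum_{u=0}^rJ^{-\beta_u^*/t_u}\lesssim\phi_N^{1/2}.
\]
Insert both estimates in \eqref{eq:li} with $A_q=1/n$ and
$V_q=w_q=\varepsilon=1/N\leq\phi_N$. The last assertion is the case $r=0$,
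$t_0=d$. \qed

\end{document}
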